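\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem*{defn}{Definition}

\newcommand{\G}{\mathcal G}
\newcommand{\Sb}{\mathsf S_b}
\newcommand{\sm}{\setminus}
\newcommand{\sube}{\subseteq}
\newcommand{\es}{\varnothing}
\newcommand{\ind}{\mathrel{\perp\mkern-9mu\perp}}
\newcommand{\iG}{i_{\G}^{\leq}}
\newcommand{\eG}{e_{\G}^{\leq}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\ba}{bar}
\DeclareMathOperator{\tail}{tail}
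\newcommand{\restate}[2]{\medskip\noindent\textbf{#1} \textit{#2}}

\title{A short proof of the \textit{m}-connecting factorization theorem\\ for ADMG models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent The conditional independence model of an acyclic directed mixed graph (ADMG) can be described by one equation. Andrews, Cooper, Richardson, and Spirtes showed that a positive density satisfies their \textit{m}-connecting factorization exactly when it satisfies the global Markov property. Their proof recovers the required independence statements through a long recursive construction.

In this paper, we give a short proof of the same theorem, with the same hypotheses and the same adjustment term. The recursive construction is replaced by one observation: within a maximal ancestral set, the probabilistic Markov boundary of the last vertex, together with the district of that vertex, is a parameterizing set. The only theorem about ADMGs that we assume is the equivalence of the ordered local and global Markov properties, which the original proof also assumes.
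\end{abstract}

\textit{Keywords:} ADMG models, factorization criterion, imsets, Markov boundary

\section{Introduction}
\label{sec:intro}

A density is Markov for a directed acyclic graph (DAG) exactly when it equals the product of the conditional densities of the vertices given their parents. Much of the convenience of DAG models comes from this one equation. When some variables are hidden, the independence statements among the others are described by an acyclic directed mixed graph (ADMG). These graphs have a local Markov property \citep{R03} and a factorization \citep{R09}, but both impose conditions on many ancestral sets.

Working with the imsets of \citet{S05}, \citet{ACRS} found a single equation for ADMG models, the \textit{m}-connecting factorization. Their main theorem (their Theorem 3.2) says that it is equivalent to the global Markov property for positive measures. The equation encodes a list of independence statements produced by a greedy algorithm, and the difficulty is to show that this list implies the ordered local Markov property. The original proof does so using minimal latent sets, a dozen auxiliary sets, and a thirty-line recursive algorithm that is verified case by case.

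We know of no other proof of this theorem. The closest later work is that of \citet{HE24a,HE24b}, who use power DAGs to obtain a different list of statements, and hence a different imset, defining the same model. \citet{LI24} consider a related decomposition of the cross-entropy that has no adjustment term.

In this paper we prove the theorem by a minimality argument. We take the smallest set that contains the district of a vertex and screens that vertex off from the rest of a maximal ancestral set. If this set were not parameterizing, one statement on the list would shrink it further. The argument takes less than a page. We also prove a closure property of the greedy algorithm, which gives the converse implication at once. It replaces a lemma of the original proof that does not hold as stated; see Appendix \ref{app:closure}.

Several ingredients come from earlier work. The reduction of the equation to a list of independence statements is due to \citet{ACRS}, and we reprove the parts of it that we need. The restriction to maximal ancestral sets is due to \citet{R03}, and the uniqueness of Markov boundaries is classical \citep{P88}. Marginalizing one childless member of a district at a time is the idea behind the power DAGs of \citet{HE24a}. Contracting the local statements of two members of a district already occurs in the original proof.

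Section \ref{sec:back} fixes notation and states the results that we assume. Section \ref{sec:fact} defines the factorization and gives the steps leading to the theorem, and Section \ref{sec:disc} compares the two proofs. The proofs themselves are collected in Appendix \ref{app:proofs}.

\section{Background}
\label{sec:back}

In this section, we recall the definitions needed to state the theorem. The set $V$ is finite and non-empty, and a lowercase letter stands for a vertex or for the singleton containing it.

\subsection{Acyclic Directed Mixed Graphs}

An ADMG $\G$ on $V$ has directed edges $\to$ and bi-directed edges $\leftrightarrow$, and has no directed cycle. We write $\G_A$ for the subgraph induced by $A$, and $\pa(A)$ and $\an(A)$ for the parents and ancestors of the members of $A$, with $A \sube \an(A)$. The set $A$ is \textit{ancestral} if $\an(A) = A$. A total order $\leq$ on $V$ is \textit{consistent} with $\G$ if parents precede their children. The \textit{barren subset} $\ba(A)$ consists of the vertices of $\an(A)$ with no child in $\an(A)$. It lies in $A$ and has the same ancestors as $A$.

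The \textit{district} $\dis_{\G}(v)$ consists of $v$ and the vertices joined to $v$ by a bi-directed path. An interior vertex of a path is a \textit{collider} if both of its edges on the path have an arrowhead at it. A \textit{collider path} is a path whose interior vertices, if any, are all colliders. The set $\col_{\G}(v)$ consists of $v$ and the vertices joined to $v$ by a collider path. If $A$ is ancestral and $v \in \ba(A)$, then a collider path from $v$ in $\G_A$ is bi-directed, except that its last edge may point back toward $v$. Hence
\begin{equation}
\label{eq:col}
    \col_{\G_A}(v) = \dis_{\G_A}(v) \cup \pa(\dis_{\G_A}(v)).
\end{equation}

\begin{defn}[\textit{head and tail}]
A set $W$ is \textit{collider-connecting} if any two of its vertices are joined by a collider path in $\G_W$. A \textit{head} is the barren subset of a non-empty collider-connecting set. The \textit{tail} of a head $H$ is
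\[
    \tail(H) \equiv \Big( \bigcap_{h \in H} \col_{\G_{\an(H)}}(h) \Big) \sm H.
\]
\end{defn}

\begin{defn}[\textit{parameterizing and constrained sets}]
A set $S$ is \textit{parameterizing} if $H \sube S \sube H \cup \tail(H)$ for some head $H$. Every other non-empty set is \textit{constrained}. We write $\mathcal M(\G)$ for the family of parameterizing sets.
\end{defn}

\subsection{Probabilistic Conditional Independence}

A probability measure $P$ for variables indexed by $V$ is \textit{positive} if it has a density $f > 0$ with respect to a product $\mu$ of $\sigma$-finite measures. Then $P$ and $\mu$ have the same null sets, and the marginal densities $f_S$ are positive and finite almost everywhere. We put $f_{\es} = 1$ and $f_{b \mid S \sm b} = f_S / f_{S \sm b}$ for $b \in S$.

The symbol $\ind$ always denotes conditional independence in $P$. It obeys the symmetry, decomposition, weak union, and contraction axioms, and for positive measures it also obeys the intersection axiom \citep{P88,S05}. Nearly every statement that we meet has the following form.

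\begin{defn}[\textit{screening}]
Let $b \in T \sube S$. We say that $T$ \textit{screens} $S$ for $b$ if $b \ind S \sm T \mid T \sm b$. For a positive measure this means that $f_{b \mid S \sm b} = f_{b \mid T \sm b}$ almost everywhere. We omit ``for $b$'' when the vertex is understood.
\end{defn}

\begin{lem}
\label{lem:screen}
Let $P$ be a positive measure and $b \in V$.
\begin{enumerate}
    \item If $b \in T \sube U \sube S$, then $T$ screens $S$ if and only if $T$ screens $U$ and $U$ screens $S$.
    \item If $T$ and $T'$ screen $S$, then so does $T \cap T'$.
\end{enumerate}
\end{lem}

\subsection{Graphical Markov Properties}

A path is \textit{m-connecting} given $Z$ if its colliders lie in $\an(Z)$ and its other interior vertices lie outside $Z$. The measure $P$ satisfies the \textit{global Markov property} for $\G$ if $A \ind B \mid Z$ whenever $A,B,Z$ are disjoint and no path between $A$ and $B$ is \textit{m}-connecting given $Z$.

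\begin{thm}[{\citealp[Theorem 2]{R03}}]
\label{thm:local}
Let $\G$ be an ADMG with consistent order $\leq$. A probability measure satisfies the global Markov property for $\G$ if and only if $\col_{\G_A}(v)$ screens $A$ for $v$ whenever $A$ is an ancestral set with last vertex $v$.
\end{thm}

\noindent Each barren vertex of an ancestral set $A$ is last in $A$ for some consistent order. The global property therefore gives this statement for every $v \in \ba(A)$.

\subsection{Imsets and Interaction Information Rates}

An \textit{imset} is an integer-valued function on the subsets of $V$. We write $\delta_{\mathsf A}$ for the indicator of a family $\mathsf A$ of subsets, and $n_{\G}$ for the indicator of the constrained sets. The \textit{interaction information rates} $\phi_S$ of a positive measure are defined by M\"obius inversion:
\begin{equation}
\label{eq:mob}
    \phi_S(x) \equiv \sum_{T \sube S} (-1)^{|S \sm T|} \log f_T(x), \qquad \log f_S(x) = \sum_{T \sube S} \phi_T(x).
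\end{equation}
In particular $\phi_{\es} = 0$. For an imset $u$, we put $\phi(x)^{\top} u \equiv \sum_{S \sube V} u(S) \phi_S(x)$.

\section{The \textit{m}-connecting Factorization}
\label{sec:fact}

In this section, $\G$ is an ADMG with consistent order $\leq$ and $P$ is a positive measure.

\subsection{Parameterizing Sets}

Fix $b \in V$. Let $R_b \equiv \{a \in V : a \leq b\}$, and let $\Sb \equiv \{S : b \in S \sube R_b\}$ be the family of sets with last vertex $b$. For $S \in \Sb$, define
\[
    D(S) \equiv \dis_{\G_{\an(S)}}(b), \qquad C(S) \equiv D(S) \cup \pa(D(S)) = \col_{\G_{\an(S)}}(b).
\]
Both sets lie in $\an(S)$, depend on $S$ only through $\an(S)$, and increase with $S$. Since $D(S)$ is connected by bi-directed edges, for $S,T \in \Sb$ we also have
\begin{equation}
\label{eq:dis}
    D(S) \sube T \quad \Longrightarrow \quad D(S) \sube D(T).
\end{equation}

The next lemma is a one-vertex form of a known description of the parameterizing sets; compare \citet{HE20} and \citet[Proposition 3.1]{ACRS}.

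\begin{lem}
\label{lem:param}
A set $S \in \Sb$ is parameterizing if and only if $S \sube C(S)$.
\end{lem}

Algorithm \ref{alg:pairs} is Algorithm 2 of \citet{ACRS}, applied to $\G_{R_b}$. By Lemma \ref{lem:param}, a member of $\Sb$ is parameterizing in $\G_{R_b}$ exactly when it is parameterizing in $\G$. All of our results hold however the choices on line 3 are made.

\medskip

\begin{algorithm}[H]
\caption{$\textsc{Pairs}(\G_{R_b}, b)$}
\label{alg:pairs}
\KwOut{pairs $(M_1,N_1), \dots, (M_n,N_n)$, where $n \geq 0$}
Let $\mathsf R$ be the family of constrained sets in $\Sb$, and let $j = 0$\;
\While{$\mathsf R \neq \es$}{
    Increase $j$ by one and choose an inclusion-maximal $N_j \in \mathsf R$\;
    Let $M_j$ be the largest parameterizing set with $b \in M_j \sube N_j$\;
    Delete from $\mathsf R$ every $S$ with $S \sube N_j$ and $S \not\sube M_j$\;
}
\end{algorithm}

\medskip

We need two facts about the output. The first is the closure property mentioned in the introduction, and the second is Lemma 3.3 of \citet{ACRS}.

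\begin{lem}
\label{lem:pairs}
Algorithm \ref{alg:pairs} is well defined and terminates. Moreover:
\begin{enumerate}
    \item $M_j = C(N_j) \sube N_j$ for every $j$;
    \item a set $S \in \Sb$ is constrained if and only if $S \sube N_j$ and $S \not\sube M_j$ for some $j$.
\end{enumerate}
\end{lem}

\subsection{The Inclusion and Exclusion Imsets}

For $\es \neq K \sube J \sube \{1,\dots,n\}$, define
\[
    N_J \equiv \bigcap_{j \in J} N_j, \qquad M_{J,K} \equiv N_J \cap \bigcap_{j \in K} M_j, \qquad
    \mathsf N_{J,K} \equiv \{ S \in \Sb : S \sube N_J, \; S \not\sube M_{J,K} \}.
\]
The dependence of these objects on $b$ is left implicit.

\begin{defn}[\textit{inclusion and exclusion imsets}]
The imsets returned by Algorithm 3 (\textsc{NIE}) of \citet{ACRS} are
\[
    \iG \equiv \sum_{b \in V} \; \sum_{\substack{\es \neq K \sube J \sube \{1,\dots,n\} \\ |J \sm K| \text{ even}}} \delta_{\mathsf N_{J,K}},
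    \qquad
    \eG \equiv \sum_{b \in V} \; \sum_{\substack{\es \neq K \sube J \sube \{1,\dots,n\} \\ |J \sm K| \text{ odd}}} \delta_{\mathsf N_{J,K}}.
\]
\end{defn}

The next two lemmas turn the factorization into a list of independence statements. The first is Proposition 3.5(i) of \citet{ACRS}. The second is an instance of the product formula for structural imsets \citep{S05}, in the form for positive measures used by \citet{ACRS}.

\begin{lem}
\label{lem:ie}
$\iG - \eG = n_{\G}$.
\end{lem}

\begin{lem}
\label{lem:gibbs}
We have $\phi(x)^{\top} \iG = 0$ almost everywhere if and only if $M_{J,K}$ screens $N_J$ for every index $(b,J,K)$ in the sum defining $\iG$.
\end{lem}

\subsection{Equivalence with the Global Markov Property}

It remains to compare this list with the global Markov property. One direction follows directly from the closure property.

\begin{prop}
\label{prop:sound}
If $P$ satisfies the global Markov property for $\G$, then $M_{J,K}$ screens $N_J$ for all $b$ and all $\es \neq K \sube J \sube \{1,\dots,n\}$.
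\end{prop}

\noindent The other direction is the heart of the theorem. It needs only the statements with $J = K = \{j\}$.

\begin{prop}
\label{prop:complete}
If $M_j$ screens $N_j$ for all $b$ and $j$, then $P$ satisfies the global Markov property for $\G$.
\end{prop}

To illustrate the proof, consider the graph
\[
    p \to k \leftrightarrow b \leftrightarrow l \leftarrow q
\]
with $b$ last. Algorithm \ref{alg:pairs} returns two pairs for $b$, and they give
\[
    b \ind q \mid \{p,k\}, \qquad b \ind p \mid \{q,l\}.
\]
For the ancestral set $A = \{b,p,q\}$ we need $b \ind \{p,q\}$, but each of these statements conditions on a vertex outside $A$. The Markov property for the earlier vertices gives $k \ind q \mid p$. Contraction then removes $k$ from the first statement, so $\{b,p\}$ screens $A$. In the same way $\{b,q\}$ screens $A$, and so the smallest set that screens $A$ is $\{b\}$. In a general graph $N_j$ may have many vertices outside $A$, but the induction is arranged so that only one vertex ever has to be removed.

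We can now state the main theorem.

\begin{thm}[{\citealp[Theorem 3.2]{ACRS}}]
\label{thm:main}
For every ADMG $\G$, consistent order $\leq$, and positive measure $P$, the following are equivalent:
\begin{enumerate}
    \item $\displaystyle \log f(x) = \sum_{M \in \mathcal M(\G)} \phi_M(x) - \phi(x)^{\top} \eG$ \quad for $\mu$-almost all $x$;
    \item $P$ satisfies the global Markov property for $\G$.
\end{enumerate}
\end{thm}

\section{Discussion}
\label{sec:disc}

Both proofs of Theorem \ref{thm:main} pass through the equation $\phi(x)^{\top} \iG = 0$ and end with Theorem \ref{thm:local}. Between these points, \citet{ACRS} build an explicit derivation of each local statement, whereas we show only that a smallest screening set cannot be constrained. Proposition \ref{prop:complete} thus takes the place of their minimal latent sets, their algorithm \textsc{OLMP}, and their Lemma 3.4 with its two supporting lemmas. Their analysis of \textit{m}-connecting paths is not needed, and their double application of inclusion-exclusion becomes the expansion of a product.

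The argument also shows that, for positive measures, the pairs returned by Algorithm \ref{alg:pairs} already define the model. As a result, the theorem remains true for the non-redundant adjustment term that \citet{ACRS} propose without verification. Appendix \ref{app:extras} proves this, and shows that the brevity of the argument does not depend on the intersection axiom. We have not treated their separate Theorem 3.1, which drops the adjustment term when every parameterizing set has at most five members.

\appendix

\section{Proofs}
\label{app:proofs}

\restate{Lemma \ref{lem:screen}}{\textup{(i)} For $b \in T \sube U \sube S$, the set $T$ screens $S$ if and only if $T$ screens $U$ and $U$ screens $S$. \textup{(ii)} If $T$ and $T'$ screen $S$, then so does $T \cap T'$.}

\begin{proof}
In (i), the forward implication is decomposition and weak union, and the converse is contraction. In (ii), both $T$ and $T'$ screen $T \cup T'$ by (i). The intersection axiom then says that $T \cap T'$ screens $T \cup T'$. Since $T \cup T'$ screens $S$, (i) completes the proof.
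\end{proof}

\restate{Lemma \ref{lem:param}}{A set $S \in \Sb$ is parameterizing if and only if $S \sube C(S)$.}

\begin{proof}
Suppose that $H \sube S \sube H \cup \tail(H)$, where $H = \ba(W)$ and $W$ is collider-connecting. Then $S$, $H$, and $W$ have the same set of ancestors $A$. The vertex $b$ is last in $A$, so $b \in H$. Now $H \sube \col_{\G_W}(b)$ and $\tail(H) \sube \col_{\G_A}(b)$. Hence $S \sube \col_{\G_A}(b) = C(S)$.

Conversely, suppose that $S \sube W \equiv C(S)$. Any two vertices of $W$ are joined by a collider path in $\G_W$: take a bi-directed path in $D(S)$, possibly a single vertex, and attach each endpoint outside $D(S)$ by an edge into $D(S)$. So $H \equiv \ba(W)$ is a head and $W \sm H \sube \tail(H)$. Since $S \sube W \sube \an(S)$, we have $H = \ba(S)$. Thus $H \sube S \sube H \cup \tail(H)$.
\end{proof}

\restate{Lemma \ref{lem:pairs}}{Algorithm \ref{alg:pairs} is well defined and terminates, and: \textup{(i)} $M_j = C(N_j) \sube N_j$; \textup{(ii)} $S \in \Sb$ is constrained if and only if $S \sube N_j$ and $S \not\sube M_j$ for some $j$.}

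\begin{proof}
(i) We use induction on $j$. The set $N' \equiv N_j \cup C(N_j)$ has the same ancestors as $N_j$. So $C(N') = C(N_j)$, and $N'$ is constrained by Lemma \ref{lem:param}.

Suppose that $l < j$ and $N' \sube N_l$. Then $N_j \sube M_l$, because $N_j$ survived step $l$. Also $C(N_j) \sube C(N_l) = M_l$. Hence $N' \sube M_l$. It follows that $N'$ survived every step before $j$, and the maximality of $N_j$ gives $C(N_j) \sube N_j$.

By \eqref{eq:dis} we have $C(N_j) \sube C(C(N_j))$, so $C(N_j)$ is parameterizing. Every parameterizing $S$ with $b \in S \sube N_j$ satisfies $S \sube C(S) \sube C(N_j)$. Therefore $M_j$ exists and equals $C(N_j)$.

(ii) Step $j$ deletes $N_j$, so the algorithm terminates, having deleted every constrained member of $\Sb$. Conversely, a parameterizing set $S$ with $b \in S \sube N_j$ lies in $M_j$.
\end{proof}

\restate{Lemma \ref{lem:ie}}{$\iG - \eG = n_{\G}$.}

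\begin{proof}
Both sides vanish at $\es$. At $S \in \Sb$, only the terms belonging to $b$ contribute. Let $\alpha_j$ and $\beta_j$ be the indicators of $S \sube N_j$ and $S \sube M_j$. Since $M_j \sube N_j$,
\[
    \delta_{\mathsf N_{J,K}}(S) = \prod_{j \in J \sm K} \alpha_j \, \Big( \prod_{j \in K} \alpha_j - \prod_{j \in K} \beta_j \Big).
\]
The right side is zero for $K = \es$, so we may sum it with signs $(-1)^{|J \sm K|}$ over all $K \sube J \sube \{1,\dots,n\}$. Each index lies outside $J$, in $J \sm K$, or in $K$. Hence
\[
    \iG(S) - \eG(S) = \prod_{j=1}^n (1 - \alpha_j + \alpha_j) - \prod_{j=1}^n (1 - \alpha_j + \beta_j).
\]
This is $1$ if some $j$ has $\alpha_j = 1$ and $\beta_j = 0$, and it is $0$ otherwise. By Lemma \ref{lem:pairs}(ii), it equals $n_{\G}(S)$.
\end{proof}

\restate{Lemma \ref{lem:gibbs}}{We have $\phi(x)^{\top} \iG = 0$ almost everywhere if and only if $M_{J,K}$ screens $N_J$ for every index $(b,J,K)$ in the sum defining $\iG$.}

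\begin{proof}
For an index $t = (b,J,K)$, write $N = N_J$, $M = M_{J,K}$, and $r_t = f_{b \mid M \sm b} / f_{b \mid N \sm b}$. Then $M$ screens $N$ exactly when $r_t = 1$ almost everywhere. By \eqref{eq:mob},
\[
    \phi^{\top} \delta_{\mathsf N_{J,K}} = \sum_{S : \, b \in S \sube N} \phi_S - \sum_{S : \, b \in S \sube M} \phi_S = - \log r_t.
\]
So $\phi^{\top} \iG = - \sum_t \log r_t$, which vanishes if every $r_t$ is $1$.

For the converse we argue as in the usual proof of Gibbs' inequality. Integrating over $x_b$ first gives
\[
    \mathbb E_P \, r_t = \int f_{b \mid M \sm b} \, f_{N \sm b} \, d\mu_N = 1.
\]
If $\sum_t \log r_t = 0$ almost everywhere, then $\sum_t (r_t - 1 - \log r_t) = \sum_t (r_t - 1)$ has expectation zero. Each summand on the left is non-negative and vanishes only where $r_t = 1$. Hence every $r_t$ equals $1$ almost everywhere.
\end{proof}

\restate{Proposition \ref{prop:sound}}{If $P$ satisfies the global Markov property for $\G$, then every $M_{J,K}$ screens $N_J$.}

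\begin{proof}
For each $j \in J$, Lemma \ref{lem:pairs}(i) gives $C(N_J) \sube C(N_j) = M_j \sube N_j$. Therefore
\begin{equation}
\label{eq:chain}
    C(N_J) \sube M_{J,K} \sube N_J \sube \an(N_J).
\end{equation}
The first set screens the last by Theorem \ref{thm:local}, so the second screens the third by Lemma \ref{lem:screen}(i).
\end{proof}

\restate{Proposition \ref{prop:complete}}{If $M_j$ screens $N_j$ for all $b$ and $j$, then $P$ satisfies the global Markov property for $\G$.}

\begin{proof}
We use Lemma \ref{lem:screen}(i) freely. By Theorem \ref{thm:local}, it suffices to show that $C(A)$ screens $A$ for every $b$ and every ancestral $A \in \Sb$. We use induction on $b$ along $\leq$. By the same theorem, we may therefore assume that the margin of $P$ on $R_b \sm b$ satisfies the global Markov property for $\G_{R_b \sm b}$. For fixed $b$, we use downward induction on $(|D(A)|, |A|)$ in lexicographic order.

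If some ancestral $A' \in \Sb$ has $A' \supsetneq A$ and $D(A') = D(A)$, then $C(A) = C(A')$ screens $A'$ by induction, and so it screens $A$. Assume from now on that there is no such $A'$.

By Lemma \ref{lem:screen}(ii), there is a smallest set $T$ that contains $D(A)$ and screens $A$. We claim that, for every $j$,
\begin{equation}
\label{eq:claim}
    T \sube N_j \quad \Longrightarrow \quad T \sube M_j.
\end{equation}
Given the claim, $T$ is parameterizing by Lemma \ref{lem:pairs}(ii). Then $T \sube C(T) \sube C(A) \sube A$ by Lemma \ref{lem:param}, and so $C(A)$ screens $A$, as required.

To prove \eqref{eq:claim}, let $T \sube N_j$. It is enough to find a subset of $M_j$ that contains $D(A)$ and screens $A$.

\medskip
\noindent\textit{Case 1: $N_j \sube A$.}
The set $M_j$ screens $N_j$ by hypothesis, and $N_j$ screens $A$ because it contains $T$. So $M_j$ screens $A$. Also $D(A) \sube C(N_j) = M_j$ by \eqref{eq:dis}.

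\medskip
\noindent\textit{Case 2: $N_j \not\sube A$.}
Let $k$ be the first vertex of $\an(N_j) \sm A$, and put
\[
    B \equiv (A \cap \an(N_j)) \cup k, \qquad W \equiv C(B).
\]
The parents of $k$ lie in $A \cap \an(N_j)$, so $A \cup k$ and $B$ are ancestral members of $\Sb$. By our assumption $D(A \cup k) \neq D(A)$, so a bi-directed edge joins $k$ to $D(A)$. Since $D(A) \sube T \sube B$, it follows that $D(A) \cup k \sube D(B)$. The downward induction therefore applies to $B$ and gives
\[
    b \ind B \sm W \mid W \sm b.
\]
The set $B \sm b$ is ancestral, and $k$ has no child in it, because $A$ is ancestral and $k \notin A$. The district of $k$ in $\G_{B \sm b}$ lies in $D(B)$, so $\col_{\G_{B \sm b}}(k) \sube W \sm b$ by \eqref{eq:col}. The Markov property on $R_b \sm b$, in the form noted after Theorem \ref{thm:local}, and weak union give
\[
    k \ind B \sm W \mid W \sm \{b,k\}.
\]
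By contraction, $\{b,k\} \ind B \sm W \mid W \sm \{b,k\}$. Dropping $k$ shows that $W \sm k$ screens $B \sm k$ for $b$. In turn $B \sm k$ screens $A$, because $T \sube B \sm k \sube A$. So $W \sm k$ screens $A$. Finally, since $B \sube \an(N_j)$,
\[
    D(A) \sube W \sm k \sube C(N_j) = M_j. \qedhere
\]
\end{proof}

\restate{Theorem \ref{thm:main}}{The equation $\log f = \sum_{M \in \mathcal M(\G)} \phi_M - \phi^{\top} \eG$ holds almost everywhere if and only if $P$ satisfies the global Markov property for $\G$.}

\begin{proof}
By \eqref{eq:mob} and Lemma \ref{lem:ie},
\[
    \log f = \sum_{M \in \mathcal M(\G)} \phi_M + \phi^{\top} n_{\G} = \sum_{M \in \mathcal M(\G)} \phi_M - \phi^{\top} \eG + \phi^{\top} \iG.
\]
By Lemma \ref{lem:gibbs}, the equation is therefore equivalent to the statements that $M_{J,K}$ screens $N_J$ whenever $|J \sm K|$ is even. The global Markov property implies these statements by Proposition \ref{prop:sound}. Those with $J = K = \{j\}$ imply the global Markov property by Proposition \ref{prop:complete}.
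\end{proof}

\section{Extras}
\label{app:extras}

Nothing in this appendix is used in the proof of Theorem \ref{thm:main}.

\subsection{Necessity of the Closure Property}
\label{app:closure}

Lemma 3.2 of \citet{ACRS} concerns an arbitrary set $N$, a vertex $b \in \ba(N)$, and the largest parameterizing set $M$ with $b \in M \sube N$. It asserts that no path between $b$ and $N \sm M$ is \textit{m}-connecting given $M \sm b$. This fails for the graph $a \to c \to b$ and $N = \{a,b\}$, where $M = \{b\}$. In this example $C(N) = \{b,c\} \not\sube N$. By Lemma \ref{lem:pairs}(i) and \eqref{eq:chain}, such a set never occurs as an $N_j$ or an $N_J$, so the main theorem is unaffected.

\subsection{The Non-redundant Adjustment Term}

Appendix B.2 of \citet{ACRS} proposes cancelling the terms common to the sums defining $\iG$ and $\eG$. Theorem \ref{thm:main} remains true after any such cancellation. The difference of the two imsets is unchanged, so our proof applies provided that each $\delta_{\mathsf N_{\{j\},\{j\}}}$ remains in the inclusion sum.

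Since $n_{\G}(N_j) = 1$, some remaining inclusion term has $N_j \in \mathsf N_{J,K}$. Let $l \in J$ with $l \neq j$. Then $N_j \subsetneq N_l$, so $l < j$ by the maximality of $N_j$. As $N_j$ survived step $l$, we have $N_j \sube M_l$. Because $N_j \not\sube M_{J,K}$, it follows that $j \in K$, $N_J = N_j$, and $M_{J,K} = M_j$. The remaining term is therefore $\delta_{\mathsf N_{\{j\},\{j\}}}$.

\subsection{Avoiding the Intersection Axiom}

The proof of Proposition \ref{prop:complete} uses positivity only to choose $T$. Suppose instead that $P$ is any probability measure and that $M_{J,J}$ screens $N_J$ for all $b$ and all non-empty $J$. These statements are also terms of $\iG$, and they imply the global Markov property by the same induction with a different choice of $T$.

Among the sets that contain $D(A)$ and screen $A$, choose $T$ so that $L \equiv \{l : T \sube M_l\}$ is maximal. If $T$ is constrained, take $j \notin L$ with $T \sube N_j$ and put $J = L \cup \{j\}$. Then $T \sube N_J$, and $C(N_J) \sube M_{J,J}$ by \eqref{eq:chain}. Cases 1 and 2 now apply with $(M_{J,J}, N_J)$ in place of $(M_j,N_j)$. They give a subset of $M_{J,J}$ that contains $D(A)$ and screens $A$, contradicting the maximality of $L$. So $T$ is parameterizing, and the proof concludes as before.

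\end{document}
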